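# A MAXIMUM PRINCIPLE FOR FUNCTIONAL DIFFERENTIAL SYSTEMS WITH NONCLOSED ATTAINABLE SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Colonius and Hinrichsen for linear systems with a target in a function space requires the attainable subspace to be closed. We remove this requirement for autonomous systems $\dot x=Lx_t+Bu$ in $\mathbb R^n$ with memory $h$, whose lags are finite in number or distributed with a piecewise exponential-polynomial density. The lags need not be commensurate. For a convex cost, a prescribed final state and a Slater point, a nondegenerate maximum principle is necessary and sufficient as soon as the horizon exceeds $(n-\operatorname{rank}B+1)h$. The adjoint variable is a distribution of finite order. For $2\le\operatorname{rank}B<n$ the bound on the horizon cannot be lowered. The result follows from a theorem which also contains that of Colonius and Hinrichsen. A pointwise principle is obtained for compact convex control sets, provided that some continuous interior control is admissible. Finally, closedness of the attainable subspace is characterized for uniquely solvable Fredholm systems with a fixed target function and no lags in the control.

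**Introduction.** Suppose that a hereditary system with memory $h>0$,

$$\dot x(t)=\int_{[0,h]}d\mu(\tau)\,x(t-\tau)+Bu(t),\qquad t\in[0,T],\tag{1}$$

is to be steered at minimal integral cost from a given initial function to a given final state

$$x(t)=z(t),\qquad t\in[T-h,T].\tag{2}$$

Colonius and Hinrichsen [7, Thm. 3.1] proved a necessary and sufficient maximum principle for this problem and, more generally, for time-varying Fredholm systems. Two of their assumptions are severe:

(R1) the attainable subspace $\mathcal A$ must be closed in $W^{1,p}$;

(R2) the set of admissible controls must have interior points in $L_p$, which rules out pointwise bounds.

For $\dot x(t)=A_0x(t)+A_1x(t-h)+Bu(t)$, Kurcyusz and Olbrot [13] showed that (R1) is equivalent to $\operatorname{Im}A_1A_0^iB\subset\operatorname{Im}B$ for all $i$. Thus (R1) is exceptional when $0<\operatorname{rank}B<n$. If it fails, there are costs for which no nondegenerate multiplier exists in $(W^{1,p})^*$; see Kurcyusz [12].

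Banks and Kent [3] gave very general necessary conditions, but without a guarantee of nontriviality. Pointwise constraints were treated by Colonius [5], [6] and by Angell and Kirsch [1]. In [6] the multiplier is identified with a function under a regularity condition on the optimal trajectory, and in [1] nontriviality requires further restrictions. The finite codimensionality conditions of infinite-dimensional control theory (see [14]) fail in $W^{1,p}$ when $\operatorname{rank}B<n$, because part of $\dot x$ then depends compactly on $u$.

The idea of recovering multipliers by giving $\mathcal A$ a stronger norm is old. For a single lag, where the method of steps leads to ordinary differential equations, it goes back to the work on attainable sets in [11], [12], [13]; see also [4]. This reduction is not available for incommensurate lags, and there small divisors are a known obstruction [8]. We show that for retarded systems they do no harm once the horizon passes an explicit threshold, while below the threshold they can destroy the maximum principle.

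In § 1 we prove an abstract multiplier rule which allows a loss of derivatives in one of the constraints.

In § 2 we verify its hypotheses for retarded convolution equations. This is the core of the paper. Bézout identities are a familiar tool for delay systems [8], [15]; what is needed here in addition is control of the supports at both ends of the time interval.

In § 3 we prove the main result, Theorem 3.1, which contains [7, Thm. 3.1]. For (1), (2) with the lags described in the abstract and $T>(n-\operatorname{rank}B+1)h$, it dispenses with (R1). Theorem 3.2 also dispenses with (R2), under a pointwise Slater condition.

In § 4 we show that distributions are needed, that the kernels cannot be arbitrary, and that the bound on $T$ is sharp for $2\le\operatorname{rank}B<n$. We also characterize (R1).

*Notation and terminology.* Throughout, $2\le p<\infty$ and $p^{-1}+q^{-1}=1$. A star denotes a dual space, an adjoint or a transpose, and $B^+$ is the Moore–Penrose inverse. $\mathcal D(I)$ is the space of smooth functions with compact support in the open interval $I$. $\mathcal E'$ is the convolution algebra of complex distributions on $\mathbb R$ with compact support, and $\hat f(s)=\langle f,e^{-s\,\cdot}\rangle$. Convolution of two distributions is written as a product, and their action on functions is denoted by $*$.

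A real measure on $[0,h]$ is *elementary* if it is the sum of finitely many point masses and a density which, on each interval of a finite partition, solves a homogeneous linear differential equation with constant coefficients.

## 1. An abstract multiplier rule.

We begin with a form of the Hahn–Banach theorem.

LEMMA 1.1. *Let $\Lambda$ be a linear form on a real vector space $N$, let $P$ be a linear map of $N$ into a normed space $U$, and let $V\subset U$ be convex with $0\in\operatorname{int}V$. If $\Lambda w\ge\gamma$ whenever $Pw\in V$, then there is $u^*\in U^*$ with $\Lambda=u^*P$ and $u^*\ge\gamma$ on $V$.*

*Proof.* Clearly $\gamma\le0$. If $\pi$ is the gauge of $V$, homogeneity gives $-\Lambda w\le-\gamma\pi(Pw)$. Hence $\Lambda$ factors through $P$, and the factor extends to a linear form $u^*$ with $-u^*\le-\gamma\pi$. This form is continuous, and $\pi\le1$ on $V$. □

Let $W,U,Y_1,Y_2$ be Banach spaces, and let $M:W\to Y_1$, $H:W\to Y_2$, $P:W\to U$ be continuous and linear. Let $Q\subset U$ be convex with $0\in Q$. Let $F:W\to\mathbb R$ be convex, with Gateaux derivative $\Lambda\in W^*$ at $0$. We consider the problem

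(AP) Minimize $F(w)$ subject to $Mw=0$, $Hw=0$, $Pw\in Q$.

Let $W_\infty\subset W$ be a subspace, and let $Y_\infty\supset MW_\infty$ be a subspace of $Y_1$ with a norm $|\cdot|_\infty$ of its own.

THEOREM 1.1. *Assume:*

(a) $\operatorname{dist}(w,\operatorname{Ker}M)\le c|Mw|_\infty$ *for all* $w\in W_\infty$.

(b) $W_\infty\cap\operatorname{Ker}M$ *is dense in* $\operatorname{Ker}M$.

(c) $H(\operatorname{Ker}M)$ *is closed.*

(d) *Some* $\tilde w\in\operatorname{Ker}M\cap\operatorname{Ker}H$ *satisfies* $P\tilde w\in\operatorname{int}Q$.

*Then $0$ solves* (AP) *iff there are $y_1^*\in Y_\infty^*$, $y_2^*\in Y_2^*$, $u^*\in U^*$ such that*

$$\Lambda=y_1^*M+y_2^*H+u^*P\ \text{ on }W_\infty,\qquad u^*\ge0\ \text{ on }Q.\tag{1.1}$$

*Proof.* The point $0$ is optimal iff $\Lambda w\ge0$ for all admissible $w$. Suppose this is so. Apply Lemma 1.1 with $N=\operatorname{Ker}M\cap\operatorname{Ker}H$, $V=Q-P\tilde w$ and $\gamma=-\Lambda\tilde w$. We obtain $u^*$ with $\Lambda=u^*P$ on $N$ and $u^*\ge0$ on $Q$.

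By (c) and the closed range theorem, $\Lambda-u^*P=y_2^*H$ on $\operatorname{Ker}M$ for some $y_2^*$. The continuous form $\Lambda_1=\Lambda-u^*P-y_2^*H$ vanishes on $\operatorname{Ker}M$. So (a) gives $|\Lambda_1w|\le c\|\Lambda_1\|\,|Mw|_\infty$ on $W_\infty$, and the Hahn–Banach theorem provides $y_1^*$.

Conversely, (1.1) and (b) imply $\Lambda=y_2^*H+u^*P$ on $\operatorname{Ker}M$. Hence $\Lambda w=u^*Pw\ge0$ for admissible $w$. □

*Remark* 1.1. Sufficiency uses neither (a), (c), (d) nor the continuity of $y_1^*$. Necessity does not use (b).

## 2. Retarded convolution equations on a compact interval.

Let $0\le\nu\le m$, let $\mu$ be a $\nu\times m$ matrix of elementary measures on $[0,h]$, and put

$$M=\delta'\,(I_\nu,0)-\mu .$$

The following two propositions will give conditions (a) and (b) of Theorem 1.1.

PROPOSITION 2.1. *Let $b>\nu h$. There are $c>0$ and an integer $N$ with the following property. For every $w\in\mathcal D(0,b)^m$ there is $\bar w\in C^\infty(\mathbb R)^m$, supported in $[0,b]$, such that*

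$$M*\bar w=M*w,\qquad\|\bar w\|_{C^1}\le c\,\|M*w\|_{C^N}.$$

PROPOSITION 2.2. *Let $0<3\varepsilon\le b-\nu h$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. Every $w\in W^{1,p}(\mathbb R)^m$ with support in $[0,b]$ and $M*w=0$ can be written as $w=w^1+w^2$, where*

$$M*w^i=0,\quad\operatorname{supp}w^1\subset[0,b-\varepsilon],\quad\operatorname{supp}w^2\subset[\varepsilon,b],\quad w^1-\chi w\in W^{2,p}(\mathbb R)^m .$$

Fix $\theta\in\mathcal D(0,1)$ with $\theta\ge0$ and $\int\theta=1$, and let $\theta_j^\pm(t)=j\theta(\pm jt)$. In the situation of Proposition 2.2, the functions

$$w_j=\theta_j^+*w^1+\theta_j^-*w^2\tag{2.1}$$

belong to $\mathcal D(0,b)^m$ for large $j$, satisfy $M*w_j=0$, and converge to $w$ in $W^{1,p}$.

For $\nu=0$ both propositions are trivial: take $\bar w=0$ and $w^1=\chi w$. So let $\nu\ge1$. Denote by $\mathcal R\subset\mathcal E'$ the ring of distributions with finite support. We call $f\in\mathcal R$ *monic of degree $e$* if $f-\delta^{(e)}$ involves only derivatives of order less than $e$.

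LEMMA 2.1. *Let $0\ne f\in\mathcal R$, $\alpha=\min\operatorname{supp}f$ and $\beta=\max\operatorname{supp}f$. Then $f$ has convolution inverses $f_+^{-1}$ and $f_-^{-1}$, supported in $[-\alpha,\infty)$ and $(-\infty,-\beta]$, respectively. If $f$ is monic of degree $e$ and $\alpha=0$, the derivatives of $f_+^{-1}$ of orders $0,\dots,e$ are locally finite measures.*

*Proof.* Write $f=\delta_\alpha(\pi(\delta')+f_1)$, where $\pi\neq0$ is a polynomial and $\operatorname{supp}f_1\subset(0,\infty)$. Let $E$ be the fundamental solution of $\pi(d/dt)$ supported in $[0,\infty)$. Then

$$f_+^{-1}=\delta_{-\alpha}E\sum_{j\ge0}(-f_1E)^j,$$

the sum being locally finite. Reflection gives $f_-^{-1}$. In the monic case $\deg\pi=e$, so $E,\dots,E^{(e)}$ and $f_1E$ are locally finite measures. □

We shall use Hörmander's theorem [9, Thm. 1] for the weight $\log(1+|s|^2)+|\operatorname{Re}s|$. Combined with the Paley–Wiener–Schwartz theorem, it reads as follows. *If $f_0,\dots,f_k\in\mathcal E'$ satisfy*

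$$\sum_j|\hat f_j(s)|\ge c\,(1+|s|)^{-c'}e^{-c'|\operatorname{Re}s|}\tag{2.2}$$

*on $\mathbb C$ for some $c,c'>0$, then $\sum a_jf_j=\delta$ for suitable $a_j\in\mathcal E'$.*

LEMMA 2.2. *Let $\Delta_0,\dots,\Delta_k\in\mathcal R$, with $\Delta_0$ monic. Then there are $0\ne d\in\mathcal R$ and $a_j,f_j\in\mathcal E'$ such that $\Delta_j=df_j$ for all $j$ and $\sum a_j\Delta_j=d$.*

*Proof.* The supports of the $\Delta_j$ generate a free abelian group $\Gamma\subset\mathbb R$, with basis $\gamma_1,\dots,\gamma_l$, say. The substitution $s\mapsto\delta'$, $z_i\mapsto\delta_{\gamma_i}$ identifies the distributions with finite support in $\Gamma$ with the factorial ring $\mathcal S[s]$, where $\mathcal S=\mathbb C[z_1^{\pm1},\dots,z_l^{\pm1}]$.

Let $d_1$ be a greatest common divisor of the $\Delta_j$ in this ring, and let $\phi_j=\Delta_j/d_1$. The leading coefficient of $\phi_0$ is a unit of $\mathcal S$, so we may take $\phi_0$ monic. By Gauss's lemma the $\phi_j$ are coprime as polynomials over the quotient field of $\mathcal S$. Clearing denominators, we find $c_j\in\mathcal S[s]$ with

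$$R:=\sum c_j\phi_j\in\mathcal S\setminus\{0\}.$$

Now $\hat R$ is an exponential sum with constant coefficients and real exponents. Outside some strip $|\operatorname{Re}s|\le s_0$ one of its extreme terms dominates, so that $|\hat R(s)|\ge ce^{-c'|\operatorname{Re}s|}$ there. Inside the strip, $|\hat\phi_0(s)|\ge1/2$ for large $|s|$, because $\phi_0$ is monic. Hence the $\phi_j$ satisfy an estimate (2.2) outside a compact set.

In particular, the $\hat\phi_j$ have only finitely many common zeros. Let $\pi$ be a polynomial with exactly these zeros, each taken with the least multiplicity it has among the $\hat\phi_j$. The entire functions $\hat\phi_j/\pi$ are transforms of elements $f_j\in\mathcal E'$. They have no common zero, and so satisfy (2.2) everywhere. Apply Hörmander's theorem and put $d=d_1\pi(\delta')$. □

There is a real monic polynomial $\kappa$ such that all entries of $\kappa(\delta')\mu$ lie in $\mathcal R$; they have order at most $\deg\kappa$. The operator $\kappa(d/dt)$ is injective on distributions with compact support. It therefore suffices to prove both propositions for $\kappa(\delta')M$, which we call $M$ for the rest of this section.

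For $J\subset\{1,\dots,m\}$ with $\nu$ elements, let $M_J$ be the corresponding square submatrix, and let $\Delta_J=\det M_J$. Let $S_J$ be the $m\times\nu$ matrix whose rows with index in $J$ form the adjugate of $M_J$ and whose other rows vanish. Then

$$MS_J=\Delta_JI_\nu,\qquad MK_J=0,\quad\text{where }K_J:=\Delta_JI_m-S_JM.$$

By Cramer's rule, *every nonzero entry of $S_JM$ and of $K_J$ is, up to sign, one of the minors $\Delta_{J'}$.* All these minors are supported in $[0,\nu h]$. We use the index $0$ for $J=\{1,\dots,\nu\}$. The minor $\Delta_0$ is monic of degree $e=\nu(\deg\kappa+1)$, so $\min\operatorname{supp}\Delta_0=0$. All other minors have order less than $e$.

*Proof of Proposition* 2.1. Let $y=M*w$ and $\varepsilon=b-\nu h$.

*Step* 1: *a solution with an estimate.* Apply Lemma 2.2 to the minors and put $S=\sum a_JS_J$. Then $MS=dI_\nu$. Since $d$ divides every minor in $\mathcal E'$, we also have $SM=d\,\Pi$ for a matrix $\Pi$ over $\mathcal E'$. Set $v=\Pi*w$. This function is smooth and is supported in a compact interval independent of $w$. From $d*v=S*y$ we get

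$$v=d_+^{-1}S*y,\qquad M*v=y.$$

A distribution has finite order on bounded intervals. Hence there is $N_1$ such that

$$\|v\|_{C^k}\le c_k\|y\|_{C^{k+N_1}},\qquad k=0,1,\dots.\tag{2.3}$$

It remains to remove the parts of $v$ outside $[0,b]$ by subtracting solutions of the homogeneous equation.

*Step* 2: *the right end.* Among the nonzero minors choose $\Delta_J$ for which $\beta=\max\operatorname{supp}\Delta_J$ is largest. The entries of $K_J$ and $S_JM$ are then supported in $[0,\beta]$. Let $\chi_1$ be smooth, equal to $0$ on $(-\infty,b-\beta-\varepsilon]$ and to $1$ on $[b-\beta,\infty)$. Put

$$\xi_1=(\Delta_J)_-^{-1}*v,\qquad k_1=K_J*(\chi_1\xi_1).$$

Then $M*k_1=0$, and $k_1$ has compact support in $[0,\infty)$, since $b-\beta-\varepsilon\ge0$. The function $K_J*((1-\chi_1)\xi_1)$ vanishes on $(b,\infty)$. Using $M*v=M*w$, we therefore find on $(b,\infty)$

$$k_1=K_J*\xi_1=v-(\Delta_J)_-^{-1}(S_JM)*w .$$

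The last term is supported in $(-\infty,-\beta+\beta+b]$. Thus $k_1=v$ on $(b,\infty)$.

*Step* 3: *the left end.* Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. Put

$$\xi_0=(\Delta_0)_+^{-1}*v,\qquad k_0=K_0*(\chi_0\xi_0).$$

Then $M*k_0=0$, and $k_0$ has compact support in $(-\infty,\varepsilon+\nu h]=(-\infty,b]$. On $(-\infty,0)$,

$$k_0=K_0*\xi_0=v-(\Delta_0)_+^{-1}(S_0M)*w=v .$$

Consequently $\bar w=\operatorname{Re}(v-k_0-k_1)$ is supported in $[0,b]$, and $M*\bar w=y$ because $M$ is real. The functions $\chi_i\xi_i$ are supported in a fixed compact interval, so only bounded portions of the two inverses enter into them. Hence $\|\bar w\|_{C^1}\le c\|v\|_{C^k}$ for some fixed $k$, and (2.3) completes the proof. □

*Proof of Proposition* 2.2. Let $\xi=(\Delta_0)_+^{-1}*w$. This function is real, is supported in $[0,\infty)$, and belongs to $W^{e+1,p}_{\rm loc}$ by Lemma 2.1. Since $M*w=0$, we have $w=K_0*\xi$. Put

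$$w^1=K_0*(\chi\xi),\qquad w^2=w-w^1=K_0*((1-\chi)\xi).$$

Then $M*w^i=0$. The support of $w^1$ lies in $[0,2\varepsilon+\nu h]\subset[0,b-\varepsilon]$, and that of $w^2$ lies in $[\varepsilon,b]$.

The matrix $K_0$ is $\delta^{(e)}$ times a constant matrix, plus terms of order less than $e$. By Leibniz's rule, $w^1-\chi w=K_0*(\chi\xi)-\chi(K_0*\xi)$ involves only derivatives of $\xi$ of order less than $e$. So it lies in $W^{2,p}$. □

## 3. Optimal control towards a target in a function space.

Let $0\le b\le T$ and

$$X=\{x\in W^{1,p}([0,T],\mathbb R^n):x(0)=0\},\qquad U=L_p([0,T],\mathbb R^r).$$

Elements of $X$ are extended by zero to $t<0$.

*Problem* 3.1. Minimize $F_0(x,u)=\int_0^Tf_0(x(t),u(t),t)\,dt$ on $X\times U$ subject to

$$\dot x=\mathbf Ax+\mathbf Bu+y_0,\qquad C(x|_{[b,T]})=z,\qquad u\in Q.\tag{3.1}$$

Here $\mathbf A:X\to L_p^n$ and $\mathbf B:U\to L_p^n$ are continuous linear operators, $y_0\in L_p^n$, and $Q\subset U$ is convex. $C$ is a continuous linear map of $W^{1,p}([b,T],\mathbb R^n)$ into a Banach space. This includes the Fredholm systems with control lags of [7, Problem 3.2]. For (1), a nonzero continuous initial function is reduced to zero by subtracting its constant continuation.

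Put $X_C=\{x\in X:C(x|_{[b,T]})=0\}$. We fix integers $0\le\nu\le m\le n$ and write $x'=(x_1,\dots,x_m)$. Subscripts $I$ and $II$ denote the first $\nu$ and the last $n-\nu$ components of a vector. The structure hypothesis is:

(S1) $(\mathbf Ax+\mathbf Bu)_I=\mu*x'$, where $\mu$ is a $\nu\times m$ matrix of elementary measures on $[0,h]$.

(S2) $x'=0$ on $[b,T]$ for every $x\in X_C$.

(S3) If $m\ge1$, then $\nu h<b\le T-h$.

Every problem satisfies (S1)–(S3) with $\nu=m=0$. No structure is imposed on the last $n-\nu$ equations.

For $x\in X_C$ we extend $x'$ by zero to $\mathbb R$. With $M$ as defined at the beginning of § 2, the function $(\dot x-\mathbf Ax)_I=M*x'$ is supported in $[0,T]$. Let

$$X_C^\infty=\{x\in X_C:x'\in\mathcal D(0,b)^m\}.$$

For $x\in X_C^\infty$ we have $M*x'\in\mathcal D(0,T)^\nu$. Thus $\langle\psi,\dot x-\mathbf Ax\rangle$ is defined whenever $\psi_I\in\mathcal D'(0,T)^\nu$ and $\psi_{II}\in L_q^{n-\nu}$. Moreover $\mathbf B^*\psi\in L_q^r$, since it depends only on $\psi_{II}$.

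THEOREM 3.1. *Let $(x^0,u^0)$ satisfy* (3.1). *Assume* (S1)–(S3) *and the following.*

(a) *$f_0$ is measurable in $t$, and convex and continuously differentiable in $(x,u)$. For every $K>0$ there are $c_1\in L_1$, $c_2\ge0$, $c_3\in L_q$ such that, for $|x|\le K$,*

$$|f_0|+|D_1f_0|\le c_1(t)+c_2|u|^p,\qquad|D_2f_0|\le c_3(t)+c_2|u|^{p-1}.$$

(b) *The space $\{(\dot x-\mathbf Ax-\mathbf Bu)_{II}:x\in X_C,\ u\in U,\ M*x'=0\}$ is closed in $L_p^{n-\nu}$. This holds, in particular, if $u\mapsto(\mathbf Bu)_{II}$ is onto.*

(c) *Some $(\tilde x,\tilde u)$ satisfies* (3.1) *with $\tilde u\in\operatorname{int}Q$.*

*Write $g_i(t)=D_if_0(x^0(t),u^0(t),t)$. Then $(x^0,u^0)$ is optimal iff there is $\psi=(\psi_I,\psi_{II})$, with $\psi_I$ a distribution of finite order on $(0,T)$ and $\psi_{II}\in L_q^{n-\nu}$, such that*

$$\langle\psi,\dot x-\mathbf Ax\rangle=\int_0^T\langle g_1,x\rangle\,dt\quad\text{for all }x\in X_C^\infty,\tag{3.2}$$

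$$\int_0^T\langle g_2+\mathbf B^*\psi,\,u^0-u\rangle\,dt\le0\quad\text{for all }u\in Q.\tag{3.3}$$

*Proof.* By (a) and dominated convergence, $F_0$ is convex and Gateaux differentiable. Its derivative at $(x^0,u^0)$ is

$$\Lambda(x,v)=\int_0^T\big(\langle g_1,x\rangle+\langle g_2,v\rangle\big)\,dt,\qquad g_1\in L_1,\ g_2\in L_q.$$

We apply Theorem 1.1 to the variations $(x,v)\in W=X_C\times U$. The cost is $F_0(x^0+x,u^0+v)$, the constraint set is $Q-u^0$, and the three operators are

$$(x,v)\mapsto M*x',\qquad H(x,v)=(\dot x-\mathbf Ax-\mathbf Bv)_{II},\qquad P(x,v)=v.$$

Let $W_\infty=X_C^\infty\times U$, and let $Y_\infty=\mathcal D(0,T)^\nu$ with the $C^N$ norm from Proposition 2.1.

By (S2), an element of $X_C$ remains in $X_C$ if $x'$ is replaced by any $W^{1,p}$ function supported in $[0,b]$. Replacing $x'$ by $x'-\bar w$, with $\bar w$ from Proposition 2.1 for $w=x'$, gives condition (a) of Theorem 1.1. Replacing $x'$ by the functions (2.1) gives condition (b). Conditions (c) and (d) are our present assumptions (b) and (c).

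With $\psi=(y_1^*,y_2^*)$, the identity in (1.1) becomes

$$\Lambda(x,v)=\langle\psi,\dot x-\mathbf Ax-\mathbf Bv\rangle+u^*(v)\quad\text{on }W_\infty.$$

This is equivalent to (3.2) together with $u^*=g_2+\mathbf B^*\psi$. The sign condition on $u^*$ is (3.3). □

*Remark* 3.1. For $\nu=m=0$ we recover [7, Thm. 3.1]. There the equation $\dot x=\mathbf Ax+y$ has a continuous solution operator $\Sigma:L_p^n\to X$, and $\mathcal A=\{C((\Sigma\mathbf Bu)|_{[b,T]}):u\in U\}$ is assumed closed. The space in (b) is the inverse image of $\mathcal A$ under $y\mapsto C((\Sigma y)|_{[b,T]})$, so it is closed as well.

If $(\mathbf Ax)(s)=\int_0^T\eta(s,t)\dot x(t)\,dt$, define $\rho$ by

$$\psi(t)=\int_t^Tg_1(s)\,ds+\int_0^T\eta(s,t)^*\psi(s)\,ds+\rho(t).$$

Then (3.2) says that $\rho$ equals a constant $\rho_0$ on $[0,b]$, and that $\langle\rho_0,x(b)\rangle+\int_b^T\langle\rho,\dot x\rangle\,dt=0$ for $x\in\operatorname{Ker}C$. These are the adjoint equation and the transversality condition of [7].

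We now turn to the autonomous problem

$$\dot x=\mu*x+Bu+y_0,\qquad x|_{[b,T]}=z,\qquad u\in Q,\tag{3.4}$$

where $B$ is a constant matrix and $\mu$ is an $n\times n$ matrix of elementary measures on $[0,h]$. We assume

$$(n-\operatorname{rank}B)\,h<b\le T-h.\tag{3.5}$$

For the terminal condition (2) this means $T>(n-\operatorname{rank}B+1)h$. If $B\ne0$, it suffices that $T>nh$.

COROLLARY 3.1. *Assume* (3.5) *and conditions* (a), (c) *of Theorem* 3.1. *A pair $(x^0,u^0)$ satisfying* (3.4) *is optimal iff there is a distribution $\psi$ of finite order on $(0,T)$ such that*

$$-\dot\psi(t)=\int_{[0,h]}d\mu(\tau)^*\psi(t+\tau)+g_1(t)\quad\text{in }\mathcal D'(0,b),\tag{3.6}$$

*$B^*\psi\in L_q^r$, and* (3.3) *holds.*

*Proof.* The statement is invariant under linear changes of the state coordinates. Let $\nu=n-\operatorname{rank}B$, and choose coordinates in which $(Bu)_I=0$ and $(Bu)_{II}=B_1u$, with $B_1$ onto. Then (S1)–(S3) hold with $m=n$, and (b) holds automatically. Since $X_C^\infty=\mathcal D(0,b)^n$, equation (3.2) is (3.6). □

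*Remark* 3.2. The necessity part of Theorem 3.1 extends to systems whose last $n-\nu$ equations are nonlinear, say $\dot x_{II}=F_1(x,u)$. Assume that $F_1:X\times U\to L_p^{n-\nu}$ is continuously Fréchet differentiable and that $D_2F_1(x^0,u^0)$ is onto. Let $\mathbf A,\mathbf B$ describe the linearized system, and assume (S1)–(S3). Drop convexity from (a). In place of (c), suppose that some $(x,v)\in X_C\times U$ satisfies $\dot x=\mathbf Ax+\mathbf Bv$ and $u^0+v\in\operatorname{int}Q$. Then a local minimum $(x^0,u^0)$ satisfies (3.2), (3.3).

To see this, we use Lyusternik's theorem [10]: the kernel of a surjective derivative of a $C^1$ map between Banach spaces is the tangent space of its level set. Applied to variations in $\{(x,v)\in X_C\times U:M*x'=0\}$, it shows that each solution $(x,v)\in X_C\times U$ of the linearized system is tangent to a curve of solutions of the nonlinear one. If $u^0+v\in\operatorname{int}Q$, the curve is initially admissible. Since $F_0$ is locally Lipschitz by (a), we get $\Lambda(x,v)\ge0$. Convex combinations extend this inequality to $u^0+v\in Q$. Now apply Theorem 3.1 to the linearized problem with cost $\Lambda$.

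Next we admit pointwise constraints

$$Q=\{u\in U:u(t)\in\Omega\text{ a.e.}\},\qquad\Omega\subset\mathbb R^r\text{ compact and convex}.\tag{3.7}$$

Let $\tilde u:[0,T]\to\operatorname{int}\Omega$ be continuous. For a finite $\mathbb R^r$-valued measure $\lambda$ on $(0,T)$ put

$$\mathcal I(\lambda)=\int\min_{\omega\in\Omega}\Big\langle\omega-\tilde u(t),\frac{d\lambda}{d|\lambda|}(t)\Big\rangle\,d|\lambda|(t).$$

This functional is additive on mutually singular measures. Let $C_0$ be the space of continuous $\mathbb R^r$-valued functions on $[0,T]$ vanishing at both ends, and let $V=\{v\in C_0:\tilde u+v\in Q\}$. Then

$$\mathcal I(\lambda)=\inf_{v\in V}\int\langle v,d\lambda\rangle.\tag{3.8}$$

This is a simple case of Rockafellar's formula [16]. The inequality "$\le$" is clear. For the other one, approximate a measurable minimizer $\omega(\cdot)$ in $L_1(|\lambda|)$ by continuous functions, project these onto $\Omega$, and multiply their differences from $\tilde u$ by cutoff functions with values in $[0,1]$.

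THEOREM 3.2. *Consider* (3.4), (3.7). *Assume* (3.5) *and condition* (a) *of Theorem* 3.1. *Suppose that there is an admissible pair $(\tilde x,\tilde u)$ with $\tilde u:[0,T]\to\operatorname{int}\Omega$ continuous. An admissible pair $(x^0,u^0)$ is optimal iff* (3.6) *has a solution $\psi$ of finite order on $(0,T)$ with the following properties. $B^*\psi$ is a finite measure, with Lebesgue decomposition $\beta\,dt+\sigma$, and*

$$f_0(x^0(t),u^0(t),t)+\langle\beta(t),u^0(t)\rangle=\min_{\omega\in\Omega}\big[f_0(x^0(t),\omega,t)+\langle\beta(t),\omega\rangle\big]\quad\text{a.e.},\tag{3.9}$$

$$\int_0^T\big(\langle g_1,x^0-\tilde x\rangle-\langle\beta,u^0-\tilde u\rangle\big)\,dt=\mathcal I(\sigma).\tag{3.10}$$

*Proof.* We use the coordinates from the proof of Corollary 3.1, and abbreviate $Ew=\dot w-\mu*w$.

*Step* 1: *approximation.* Let $(x,u)$ be admissible. Extend $w=x-\tilde x$ and $v=u-\tilde u$ by zero. Then $Ew=Bv$ on $\mathbb R$, since $b+h\le T$. Take $\chi,w^1,w^2$ from Proposition 2.2, let $\chi^1=\chi$ and $\chi^2=1-\chi$, and put

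$$v^i=\chi^iv+B_1^+\big(Ew^i-\chi^iEw\big)_{II},\qquad i=1,2.$$

Then $v^1+v^2=v$ and $Ew^i=Bv^i$. The supports of $v^1$ and $v^2$ lie in $[0,T-\varepsilon]$ and $[\varepsilon,T]$, respectively. Moreover $v^1-\chi v=-(v^2-\chi^2v)$ is continuous, because $w^1-\chi w\in W^{2,p}$.

Define $w_j$ by (2.1), and let $v_j=\theta_j^+*v^1+\theta_j^-*v^2$. For large $j$,

$$w_j\in\mathcal D(0,b)^n,\qquad v_j\in\mathcal D(0,T)^r,\qquad Ew_j=Bv_j,$$

and $(w_j,v_j)\to(w,v)$ in $X\times U$. Since $v$ is bounded,

$$v_j=\chi\,(\theta_j^+*v)+(1-\chi)(\theta_j^-*v)+o(1)\quad\text{uniformly}.\tag{3.11}$$

Continue $\tilde u$ by its end values, so that $\tilde u+v\in\Omega$ a.e. on $\mathbb R$. By (3.11), the uniform continuity of $\tilde u$ and the convexity of $\Omega$, the distance of $\tilde u+v_j$ from $\Omega$ tends to zero uniformly. The values of $\tilde u$ keep a positive distance from $\partial\Omega$. Multiplying $(w_j,v_j)$ by suitable factors tending to $1$, we may therefore assume that $v_j\in V$.

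*Step* 2: *a lower bound.* Let $\psi$ solve (3.6) with $B^*\psi=\beta\,dt+\sigma$, and put $\lambda=(g_2+\beta)\,dt+\sigma$. Testing (3.6) with $w_j$ gives

$$\Lambda(w_j,v_j)=\int\langle v_j,d\lambda\rangle\ge\int_0^T\langle g_2+\beta,v_j\rangle\,dt+\mathcal I(\sigma).$$

The $v_j$ are uniformly bounded and converge in measure. Hence every admissible pair satisfies

$$\Lambda(x-\tilde x,u-\tilde u)\ge\int_0^T\langle g_2+\beta,u-\tilde u\rangle\,dt+\mathcal I(\sigma)\ge\mathcal I(\lambda).\tag{3.12}$$

At $(x^0,u^0)$, equality in the first inequality is (3.10). By convexity of $f_0$, equality in the second is (3.9). Thus (3.9) and (3.10) together are equivalent to

$$\Lambda(x^0-\tilde x,u^0-\tilde u)\le\mathcal I(\lambda).\tag{3.13}$$

By (3.12), this implies $\Lambda(x-x^0,u-u^0)\ge0$ for all admissible $(x,u)$. Sufficiency follows.

*Step* 3: *necessity.* Let $(x^0,u^0)$ be optimal. Apply Lemma 1.1 to

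$$N=\{(w,v)\in X_C\times C_0:Ew=Bv\},$$

with $P(w,v)=v\in C_0$, the set $V$ above, and $\gamma=\Lambda(x^0-\tilde x,u^0-\tilde u)$. We obtain a finite measure $\lambda$ on $(0,T)$ with $\Lambda(w,v)=\int\langle v,d\lambda\rangle$ on $N$. By (3.8), it satisfies (3.13).

Taking $w=0$ shows that $\lambda-g_2\,dt$ annihilates every $v\in C_0$ with $B_1v=0$. Hence $\lambda-g_2\,dt=B_1^*\psi_{II}$ for a finite measure $\psi_{II}$. For $w\in C^1(\mathbb R)^n$ supported in $[0,b]$ put

$$\Lambda_1w=\int_0^T\langle g_1,w\rangle\,dt-\int\langle(Ew)_{II},d\psi_{II}\rangle.$$

This form is continuous in the $C^1$ norm. If $M*w=0$, then $(w,B_1^+(Ew)_{II})\in N$, and so $\Lambda_1w=0$. For $w\in\mathcal D(0,b)^n$, Proposition 2.1 now gives

$$|\Lambda_1w|=|\Lambda_1\bar w|\le c\|M*w\|_{C^N}.$$

By the Hahn–Banach theorem, $\Lambda_1w=\langle\psi_I,M*w\rangle$ for a distribution $\psi_I$ of finite order. Then $\psi=(\psi_I,\psi_{II})$ solves (3.6), and $B^*\psi=\lambda-g_2\,dt$. Step 2 yields (3.9) and (3.10). □

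*Remark* 3.3. Equation (3.10) is a complementarity condition. It forces $\int\langle v_j,d\sigma\rangle\to\mathcal I(\sigma)$ for the approximations of $u^0-\tilde u$ from Step 1. In view of (3.11), $\sigma$ must vanish on every open interval on which $u^0$ stays in a compact subset of $\operatorname{int}\Omega$.

## 4. Sharpness of the assumptions and closedness of the attainable subspace.

In Example 4.1 and Proposition 4.1 we take $T=b+h$, $Q=U$, $y_0=0$ and $z=0$. Condition (3.3) then reads $g_2+B^*\psi=0$.

*Example* 4.1. Let $b>h$, and consider

$$\dot x_1(t)=x_2(t-h),\qquad\dot x_2(t)=u(t),\qquad f_0=\tfrac12(u-\gamma(t))^2,$$

where $\gamma$ is the indicator function of an interval $[a,a']\subset(b-h,b)$ with $a<a'$. Admissible controls vanish on $[b-h,T]$, so $u^0=0$ is optimal. The minimum condition gives $\psi_2=\gamma$, and (3.6) gives $\psi_1(t+h)=-\dot\gamma(t)$ on $(0,b)$. Thus $\psi_1$ necessarily contains two Dirac masses. Corollary 3.1 applies, although no multiplier in $L_q$ exists.

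Now replace the first equation by $\dot x_1=G*x_2$, where $0\ne G\in\mathcal D(0,h)$. Let $h'=\max\operatorname{supp}G$ and choose $[a,a']\subset(b-h',b)$. By Titchmarsh's convolution theorem, admissible controls vanish on $[b-h',T]$, so again $u^0=0$ is optimal. But (3.6) would now make $\dot\gamma$ smooth. Hence Corollary 3.1 is false for arbitrary kernels, even smooth ones.

PROPOSITION 4.1. *Let $2\le r<n$ and $0<b<(n-r)h$. There are a system* (3.4) *with finitely many discrete lags in $[0,h]$ and $\operatorname{rank}B=r$, and a smooth convex quadratic cost, with the following property. The problem has a unique optimal pair, and no $\psi\in\mathcal D'(0,T)^n$ satisfies* (3.6) *and $g_2+B^*\psi=0$.*

*Proof.* Let $\nu=n-r$ and $0<\tau<\min(b,h,\nu h-b)$. Choose an irrational $\alpha\in(0,1)$ and positive integers $k_1<k_2<\cdots$ such that

$$\varepsilon_j:=|1-e^{2\pi ik_j\alpha}|\le k_j^{-j}.$$

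Any Liouville number in $(0,1)$ will do. Consider

$$\dot x_i(t)=x_{i+1}(t-h)\ \ (i<\nu),\qquad\dot x_\nu(t)=y(t-h+\tau),\qquad\dot x_{\nu+i}=u_i\ \ (1\le i\le r),$$

where

$$y(t)=x_{\nu+1}(t)-x_{\nu+1}(t-\tau)+x_{\nu+2}(t)-x_{\nu+2}(t-\alpha\tau).$$

Take $f_0=\gamma(t)x_{\nu+2}+|u|^2$, with the smooth function

$$\gamma(t)=\sum_j\varepsilon_j^{1/2}\cos(2\pi k_jt/\tau).$$

An admissible $x$, extended by zero, is supported in $[0,b]$ and satisfies $x_1^{(\nu)}(t)=y(t-\nu h+\tau)$ on $\mathbb R$. The two sides have disjoint supports, since $\nu h-\tau>b$. Hence $y=0$. Evaluating $\hat y$ at $2\pi ik/\tau$ gives $\hat x_{\nu+2}(2\pi ik/\tau)=0$ for all integers $k\ne0$. Therefore $\int\gamma x_{\nu+2}\,dt=0$, and $(0,0)$ is the unique optimal pair.

Suppose that $\psi$ exists. Then $\psi_{\nu+1}=\dots=\psi_n=0$. With $\phi(t)=\psi_\nu(t+h-\tau)$, rows $\nu+1$ and $\nu+2$ of (3.6) read

$$\phi(t+\tau)=\phi(t),\qquad\phi(t+\alpha\tau)-\phi(t)=\gamma(t)\qquad\text{on }(0,b).$$

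By the first equation, the restriction of $\phi$ to $(0,b+\tau)$ extends to a $\tau$-periodic distribution. Since $b>\tau$, the extension satisfies the second equation on all of $\mathbb R$. Its Fourier coefficient of index $k_j$ thus has modulus $\frac12\varepsilon_j^{-1/2}\ge\frac12k_j^{j/2}$. This contradicts the polynomial growth of the Fourier coefficients of a periodic distribution. □

We do not decide the borderline case $b=(n-\operatorname{rank}B)h$, nor whether (3.5) can be improved when $\operatorname{rank}B=1$.

We close with a criterion for (R1). Let $b<T$. Let $\mathbf A:X\to L_p^n$ be compact, with $x\mapsto\dot x-\mathbf Ax$ bijective, and let $B(\cdot)$ be a bounded measurable matrix function. The systems of [7, § 4] are of this kind. Denote by $x_u\in X$ the solution of $\dot x=\mathbf Ax+B(\cdot)u$, and let $\mathcal A=\{x_u|_{[b,T]}:u\in U\}$.

PROPOSITION 4.2. *$\mathcal A$ is closed in $W^{1,p}([b,T],\mathbb R^n)$ iff*

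(i) *$B(\cdot)^+$ is essentially bounded on $[b,T]$, and*

(ii) *the space $\{z\in\mathcal A:B(t)^*\dot z(t)=0\text{ a.e. on }[b,T]\}$ is finite-dimensional.*

*Proof.* Let $\mathcal Tu=\dot x_u|_{[b,T]}$. Then $\mathcal T=\tilde B+K$, where $\tilde Bu=(Bu)|_{[b,T]}$ and $K$ is compact. Identify $W^{1,p}$ with $\mathbb R^n\times L_p^n$. Then $\mathcal A$ is the range of a continuous operator and has finite codimension in $\mathbb R^n\times\operatorname{Im}\mathcal T$. So $\mathcal A$ is closed iff $\operatorname{Im}\mathcal T$ is closed.

Suppose that $\operatorname{Im}\mathcal T$ is closed. Then each of its elements $y$ has a preimage of norm at most $c\|y\|$. Fix $u\in U$, let $r_j$ be the Rademacher functions on $[0,T]$, and put $u_j=r_ju$. Since $u_j\to0$ weakly, $\|\mathcal Tu_j\|\to\|\tilde Bu\|$. Choose $v_j$ with $\mathcal Tv_j=\mathcal Tu_j$ and $\|v_j\|\le c\|\mathcal Tu_j\|$. A subsequence converges weakly to an element of $\operatorname{Ker}\mathcal T$. After subtracting this element, we have

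$$v_j\to0\text{ weakly},\qquad\limsup\|v_j\|\le2c\|\tilde Bu\|,\qquad\tilde B(v_j-u_j)=-K(v_j-u_j)\to0.$$

Multiplication by $r_j$ gives $\tilde B(r_jv_j)\to\tilde Bu$. A weak cluster point $v$ of $(r_jv_j)$ therefore satisfies $\tilde Bv=\tilde Bu$ and $\|v\|\le2c\|\tilde Bu\|$. On $[b,T]$ we have $|B^+Bu|=|B^+Bv|\le|v|$ pointwise, and so

$$\|B^+Bu\|_{L_p[b,T]}\le2c\|Bu\|_{L_p[b,T]}.$$

Insert $u=1_DB^+a$, where $a\in\mathbb R^n$ and $D\subset[b,T]$ is any measurable set on which $B^+$ is bounded. We obtain $\int_D|B^+a|^p\,dt\le(2c|a|)^p\operatorname{meas}D$. This proves (i).

Now assume (i). Multiplication by $I-BB^+$ is a continuous projection $P$ of $L_p^n[b,T]$. Its kernel is $\operatorname{Im}\tilde B$, and its range is $Y=\{y:B^*y=0\}$. The operator $\mathcal T_1=(I-P)\mathcal T$ is a compact perturbation of a surjection onto $\operatorname{Im}\tilde B$, so it has closed range. Moreover,

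$$\operatorname{Im}\mathcal T\cap Y=\mathcal T(\operatorname{Ker}\mathcal T_1)=PK(\operatorname{Ker}\mathcal T_1),$$

and (ii) means that this space is finite-dimensional.

If $\operatorname{Im}\mathcal T$ is closed, this space is the closed range of a compact operator, and (ii) follows. Conversely, assume (ii), and let $\mathcal Tu_j\to y$. Since $\mathcal T_1$ has closed range, there is a convergent sequence $u_j'\to u'$ with $\mathcal T_1u_j'=\mathcal T_1u_j$. Then $\mathcal T(u_j-u_j')$ converges in the finite-dimensional space $\operatorname{Im}\mathcal T\cap Y$. Hence $y-\mathcal Tu'\in\operatorname{Im}\mathcal T$, and so $y\in\operatorname{Im}\mathcal T$. □

The necessity of (i) was conjectured by Banks, Jacobs and Langenhop [2]. In [7, Prop. 4.2] it was proved under additional hypotheses, including a range condition on the hereditary terms. Proposition 4.2 shows that these hypotheses are not needed.

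## REFERENCES

[1] T. S. ANGELL AND A. KIRSCH, *On the necessary conditions for optimal control of retarded systems*, Appl. Math. Optim., 22 (1990), pp. 117–132.

[2] H. T. BANKS, M. Q. JACOBS AND C. E. LANGENHOP, *Characterization of the controlled states in $W_2^{(1)}$ of linear hereditary systems*, SIAM J. Control, 13 (1975), pp. 611–649.

[3] H. T. BANKS AND G. A. KENT, *Control of functional differential equations of retarded and neutral type to target sets in function space*, SIAM J. Control, 10 (1972), pp. 567–593.

[4] Z. BARTOSIEWICZ, *A criterion of closedness of an attainable set of a delay system*, Systems Control Lett., 3 (1983).

[5] F. COLONIUS, *A penalty function proof of a Lagrange multiplier theorem with application to linear delay systems*, Appl. Math. Optim., 7 (1981), pp. 309–334.

[6] F. COLONIUS, *The maximum principle for relaxed hereditary differential systems with function space end condition*, SIAM J. Control Optim., 20 (1982), pp. 695–712.

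[7] F. COLONIUS AND D. HINRICHSEN, *Optimal control of functional differential systems*, SIAM J. Control Optim., 16 (1978), pp. 861–879.

[8] H. GLUESING-LUERSSEN, P. VETTORI AND S. ZAMPIERI, *The algebraic structure of delay-differential systems: a behavioral perspective*, Kybernetika, 37 (2001), pp. 397–426.

[9] L. HÖRMANDER, *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc., 73 (1967), pp. 943–949.

[10] A. D. IOFFE AND V. M. TIHOMIROV, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[11] B. JAKUBCZYK, *A classification of attainable sets of linear differential-difference systems*, preprint, Institute of Mathematics, Polish Academy of Sciences, Warsaw, 1978.

[12] S. KURCYUSZ, *On the existence and nonexistence of Lagrange multipliers in Banach spaces*, J. Optim. Theory Appl., 20 (1976), pp. 81–110.

[13] S. KURCYUSZ AND A. W. OLBROT, *On the closure in $W^{1,q}$ of the attainable subspace of linear time lag systems*, J. Differential Equations, 24 (1977), pp. 29–50.

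[14] X. LIU, Q. LÜ, H. ZHANG AND X. ZHANG, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[15] A. W. OLBROT AND L. PANDOLFI, *Null controllability of a class of functional differential systems*, Internat. J. Control, 47 (1988), pp. 193–208.

[16] R. T. ROCKAFELLAR, *Integrals which are convex functionals, II*, Pacific J. Math., 39 (1971), pp. 439–469.
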